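# A SQUARE-ROOT LAW FOR SEMISTOCHASTIC DECOMPOSITION OF GAMES IN MIXED STRATEGIES

Claude

*Autonomous unpublished manuscript*

The problem $\sup_{x}\inf_{y\in Y}S(x,y)$ is studied, where $x$ is a mixture of $m$ pure strategies and the payoffs lie in $[0,1]$. A decomposition scheme is proposed which averages its master solutions and adds one best response and one random point of $Y$ per iteration. If $Y$ has $n$ points, it reaches precision $\varepsilon$ with high probability in $\tilde O(\sqrt{n\ln m}/\varepsilon)$ iterations. For $m\ge n$, the smaller of this number and $n$ is optimal, up to logarithms, among methods which obtain pure strategies only from master problems containing the starting cut. Deterministic methods of this kind need $n-1$ cuts. For $Y=[0,1]^r$, $r\ge2$, payoffs Lipschitz in $y$ and $m\le\varepsilon^{-r}$, randomization lowers the optimal exponent of $1/\varepsilon$ in this class of methods from $r$ to $r/2+r/(r+2)$. A variant solves $m\times n$ games, $n\le m\le 2^n$, in time $\tilde O(\sqrt{n\ln m}/\varepsilon^3)$, given unit-cost payoff and best-response oracles.

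## 1. INTRODUCTION

The methods of Dantzig and Wolfe [1], Benders [2] and Blankenship and Falk [3] treat the problem

$$s^*=\sup_{x\in X}\inf_{y\in Y}S(x,y) \tag{1}$$

by alternating between a master problem, in which $Y$ is replaced by a finite set of *cuts*, and a subproblem which supplies the next cut. In game theory the same idea leads to the double oracle method (see [4, 5]), which may have to generate very many strategies [6].

Tran Quoc Chien [7] proposed to add a random point of $Y$ at every iteration and proved that the resulting semistochastic scheme is finite with probability 1. Under his hypotheses, however, a compactness argument as in [3] gives finiteness even without the random points. It therefore remains to find out what these points are worth.

The closest result is due to Hazan and Koren [8]. They combined random sampling with best responses to solve $N\times N$ games in time $\tilde O(\sqrt N/\varepsilon^2)$, and showed that the power of $N$ is optimal. Their method samples the strategies of both players, so for an $m\times n$ game with $m\ge n$ it takes time of order $\sqrt m$. In decomposition, $m$ is typically much larger than $n$ and only $Y$ is sampled. For $m\ge n^2$, the best bound known to us is then the order $n$ of the multiplicative weights method [9]. A different randomization, by perturbing the best responses, is studied in [10].

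We show that sampling $Y$ alone suffices, provided that $X$ consists of mixed strategies and the master solutions are averaged.

- In Section 2 we bound the number of iterations by $\tilde O(\sqrt{n\ln m}/\varepsilon)$ for $m\times n$ games with payoffs in $[0,1]$. We also treat infinite strategy sets.
- In Section 3 we obtain the total time $\tilde O(\sqrt{n\ln m}/\varepsilon^3)$ for $n\le m\le2^n$, with unit-cost oracles as in [8]. For fixed $\varepsilon$ and $m$ polynomial in $n$, the time is thus the square root of the *smaller* side of the game, up to logarithms.
- In Section 4 we prove that $\min\{n,\sqrt{n\ln m}/\varepsilon\}$ is, for $m\ge n$ and up to logarithms, the optimal number of cuts. We also find the optimal exponent for Lipschitz games on a cube of dimension $r\geq2$ with at most $\varepsilon^{-r}$ pure strategies. These lower bounds concern methods which obtain pure strategies only from master problems containing the starting cut.

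Several ingredients are borrowed. The balance between sampling and local improvement goes back to Aldous [11]. Clarkson [12] used the fact that the solution of a sampled program violates few constraints. Averaged master solutions occur in [13, 14]. Lemma 1 adapts the margin argument of [15], and the exponent $2r/(r+2)$ is familiar from the entropy of convex hulls [16]. In Section 3, the lists of recent best responses come from [8] and the weight update from [17]. Section 4 uses an overfitting effect related to the lower bound for boosting in [18].

## 2. SEMISTOCHASTIC DECOMPOSITION WITH AVERAGING

Let $P$ be a set of pure strategies and $S:P\times Y\to[0,1]$. Let $X$ be the set of finitely supported probability distributions on $P$, and extend $S$ linearly to $X\times Y$. Given $\varepsilon\in(0,1)$, we call $x\in X$ *$\varepsilon$-optimal* if $\inf_yS(x,y)\ge s^*-\varepsilon$.

A generator produces independent points $v_1,v_2,\dots$ of $Y$ with distribution $\nu$. Put

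$$\varrho(y,y')=\sup_{p\in P}|S(p,y)-S(p,y')|,\qquad B_y=\{y':\varrho(y,y')\le\varepsilon/4\}.$$

The functions $S(p,\cdot)$ and the sets $B_y$ are supposed measurable. We use three conditions.

**(A)** $\nu(B_y)\ge1/n$ for every $y\in Y$.

**(B)** There is a set $P_1\subset P$ of at most $m$ elements, $m\ge2$, such that every $S(p,\cdot)$ is uniformly within $\varepsilon/600$ of some $S(p',\cdot)$ with $p'\in P_1$.

**(C)** There are constants $\alpha\in[1,2]$ and $C_0$ such that, for each $\delta\in(0,1]$, the set $Y$ can be divided into at most $C_0\delta^{-\alpha}$ measurable cells on which every $S(p,\cdot)$ oscillates by at most $\delta^{1-\alpha/2}$.

Condition (C) always holds with $\alpha=2$ and a single cell. An $m\times n$ game with uniform $\nu$ satisfies all three conditions.

Throughout, $\beta\in(0,1)$ is a failure probability and $C$ denotes constants depending only on $C_0$. The symbol $\tilde O$ hides such constants and powers of $\ln(2n\ln(2m)/\varepsilon\beta)$. We suppose that the two optimization problems below attain their optima. Any optimal solutions may be used.

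*Initiation:* Take a starting cut $y_0\in Y$ and set $\bar Y=\{y_0\}$. Start with an empty list $x_1,\dots,x_j$ of accepted solutions, so that $j=0$.

*Iteration:* $t=1,2,\dots$

(i) Find an optimal solution $x^*$ of the master problem

$$s'=\max_{x\in X}\min_{y\in\bar Y}S(x,y). \tag{2}$$

(ii) Put $z=(x_1+\dots+x_j+x^*)/(j+1)$ and find an optimal solution $y^*$ of the subproblem

$$s''=\min_{y\in Y}S(z,y). \tag{3}$$

If $s'-s''\le\varepsilon$, stop and return $z$.

(iii) If

$$s'-s''\le\frac\varepsilon2+\frac2{j+1}, \tag{4}$$

*accept* $x^*$, that is, append it to the list and increase $j$ by one. Otherwise *reject* it.

(iv) Add $y^*$ and $v_t$ to $\bar Y$. If $t$ is a power of two, empty the list.

**Remark 1.** The value $s'$ never increases and $s'\ge s^*$, so the returned point is $\varepsilon$-optimal. Let $J=2^I$ be the least power of two with $J\ge4/\varepsilon$. If $j+1\ge4/\varepsilon$, then (4) implies the stopping test. Hence the list always has fewer than $J$ members.

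Fix a positive integer $k$ and put

$$\mu(x)=\min_{1\le l\le k}S(x,v_l).$$

The master solutions depend on the generated points, so we need estimates which hold for all $x$ simultaneously.

**Lemma 1.** Suppose that (B) and (C) hold and that $\varepsilon/36\le\delta\le1$. With probability at least $1-\beta$, every $x\in X$ satisfies

$$\nu\{y:S(x,y)<\mu(x)-\delta\}\le\frac{C\delta^{-\alpha}\ln m\,\ln(2k/\varepsilon\beta)}{k}. \tag{5}$$

*Proof.* Take the cells given by (C) and a point $y_c$ in each cell $c$. Put $N=\lceil128\,\delta^{-\alpha}\ln(8k)\rceil$. Let $\mathcal G$ consist of the functions

$$g(y)=t_c+\frac1N\sum_{i=1}^N\big(S(p_i,y)-S(p_i,y_c)\big)\qquad(y\in c),$$

where $p_1,\dots,p_N\in P_1$ and each $t_c\in[0,1]$ is a multiple of $\delta/16$. Then

$$\ln|\mathcal G|\le C_0\delta^{-\alpha}\ln(17/\delta)+N\ln m.$$

Consider the sets $\{g<\theta\}$, where $g\in\mathcal G$ and $\theta\in(-\delta/2,1]$ is a multiple of $\delta/4$. There are at most $7|\mathcal G|/\delta$ of them. A set of measure $a$ misses $v_1,\dots,v_k$ with probability at most $e^{-ka}$. Therefore, with probability at least $1-\beta$, each of these sets which misses $v_1,\dots,v_k$ has measure at most $k^{-1}\ln(7|\mathcal G|/\delta\beta)$. Suppose that this event occurs.

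Let $x\in X$. By (B) there is a mixture $x'$ on $P_1$ such that $|S(x,y)-S(x',y)|\le\delta/16$ for all $y$. Choose $t_c$ within $\delta/16$ of $S(x',y_c)$, and draw $p_1,\dots,p_N$ independently from $x'$. The summands of $g(y)$ have absolute value at most $\delta^{1-\alpha/2}$. Hoeffding's inequality gives, for each $y$,

$$\mathsf P\{|g(y)-S(x,y)|>\delta/4\}\le2\exp(-N\delta^\alpha/128)\le\frac1{4k}.$$

By the union bound and Markov's inequality, some $g\in\mathcal G$ is within $\delta/4$ of $S(x,\cdot)$ at all of $v_1,\dots,v_k$, and also everywhere outside a set of measure at most $1/k$.

Choose a multiple $\theta$ of $\delta/4$ in $(\mu(x)-\delta/2,\ \mu(x)-\delta/4]$. The set $\{g<\theta\}$ misses $v_1,\dots,v_k$. It contains the set in (5), apart from a part of measure at most $1/k$. This proves (5). □

By a *block* of depth $i$, $0\le i\le I$, we mean one of the $2^i$ consecutive intervals of length $J2^{-i}$ into which $\{1,\dots,J\}$ splits. For $0\le j\le J$, the binary expansion of $j$ gives a partition $\mathcal B(j)$ of $\{1,\dots,j\}$ into blocks of different depths. For a sequence $x_1,\dots,x_J$, let $x_B$ be its mean over the block $B$.

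**Lemma 2.** Suppose that (B) and (C) hold. With probability at least $1-\beta$, for every sequence $x_1,\dots,x_J\in X$ there is a set $E\subset Y$ with

$$\nu(E)\le\sigma_k:=\frac{C\varepsilon^{-\alpha}\ln m\,\ln^6(2k/\varepsilon\beta)}{k} \tag{6}$$

such that

$$\sum_{B\in\mathcal B(j)}|B|\,\big(\mu(x_B)-S(x_B,y)\big)\le1\qquad\forall y\notin E,\quad\forall j\le J. \tag{7}$$

*Proof.* Put $\delta_i=2^i/\big(2J(1+i)^2\big)$ for $0\le i\le I$. Since $2^i/(1+i)^2\ge4/9$ and $J\le8/\varepsilon$, we have $\varepsilon/36\le\delta_i\le1$. Apply Lemma 1 to each $\delta_i$ with failure probability $\beta/(I+1)$.

Let $E$ be the union, over all depths $i$ and all blocks $B$ of depth $i$, of the sets $\{y:S(x_B,y)<\mu(x_B)-\delta_i\}$. For $y\notin E$, the sum in (7) is at most

$$\sum_iJ2^{-i}\delta_i=\sum_i\frac1{2(1+i)^2}<1.$$

Estimate (6) follows from (5) and

$$\sum_{i=0}^I2^i\delta_i^{-\alpha}=(2J)^\alpha\sum_{i=0}^I2^{-i(\alpha-1)}(1+i)^{2\alpha}\le(2J)^\alpha(I+1)^5.\qquad\square$$

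**Lemma 3.** Suppose that an iteration rejects $x^*$ while the list is $x_1,\dots,x_j$. Then

$$\varrho(y^*,y)>\varepsilon/2\qquad\forall y\in\bar Y \tag{8}$$

and

$$\sum_{i=1}^j\big(s'-S(x_i,y)\big)>1\qquad\forall y\in B_{y^*}. \tag{9}$$

*Proof.* Test (4) was passed when $x_j$ was accepted, and $s'$ has not increased since. Hence

$$\sum_{i=1}^j\big(s'-S(x_i,y^*)\big)\le2+j\varepsilon/2. \tag{10}$$

This also holds for $j=0$. The rejection means that

$$\sum_{i=1}^j\big(s'-S(x_i,y^*)\big)+s'-S(x^*,y^*)>2+(j+1)\varepsilon/2. \tag{11}$$

From (10) and (11) we get $S(x^*,y^*)<s'-\varepsilon/2$. Since $S(x^*,y)\ge s'$ on $\bar Y$, (8) follows.

Further, $s'-S(x^*,y^*)\le1$, so the sum in (11) exceeds $1+j\varepsilon/2$. Replacing $y^*$ by $y\in B_{y^*}$ changes this sum by at most $j\varepsilon/4$, which gives (9). □

**Theorem 1.** Suppose that (A), (B) and (C) hold. With probability at least $1-\beta$, the scheme returns an $\varepsilon$-optimal solution after

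$$\tilde O\big(\varepsilon^{-\alpha/2}\sqrt{n\ln m}+\varepsilon^{-1}\big)$$

iterations. In particular, the bound is

(a) $\tilde O\big(\sqrt{n\ln m}/\varepsilon\big)$ for an $m\times n$ game with uniform $\nu$;

(b) $\tilde O\big(\varepsilon^{-r/2-r/(r+2)}\sqrt{\ln m}\big)$ if $Y=[0,1]^r$ with fixed $r\ge2$, $\nu$ is uniform, (B) holds and every $S(p,\cdot)$ is 1-Lipschitz in the maximum norm.

*Proof.* Let $k$ be the least power of two with $k\ge J+n\sigma_k$. By (6), $k$ has the asserted order. Suppose that the event of Lemma 2 occurs and that none of the iterations $1,\dots,2k$ stops.

Consider the iterations $k+1,\dots,2k$. They begin with an empty list, and all their master problems contain $v_1,\dots,v_k$. Complete the sequence of solutions accepted in these iterations arbitrarily to $x_1,\dots,x_J$, and let $E$ be its set from Lemma 2.

At a rejection, every member $x_i$ of the current list satisfies $S(x_i,v_l)\ge s'$ for all $l\le k$. Thus $\mu(x_B)\ge s'$ for $B\in\mathcal B(j)$. Comparing (7) with (9), we obtain $B_{y^*}\subset E$.

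By (8), the sets $B_{y^*}$ belonging to different rejections are disjoint. By (A), there are therefore at most $n\sigma_k$ rejections. There are fewer than $J$ acceptances, so these $k$ iterations number fewer than $J+n\sigma_k\le k$, a contradiction.

For (a), take $\alpha=2$. For (b), condition (A) holds with $n=(4/\varepsilon)^r$. Cubes of side at most $\delta^{2/(r+2)}$ give (C) with $\alpha=2r/(r+2)$ and $C_0=2^r$. □

**Remark 2.** The averaging cannot be omitted. Let $P=\{1,\dots,n-1\}$, $Y=P\cup\{y_0\}$ and $\varepsilon<1/2$. Put $S(p,y_0)=1/2$, $S(p,p)=0$, and $S(p,y)=1$ otherwise. Any pure strategy $p\notin\bar Y$ solves the master problem, with $s'=1/2$. If the subproblem is solved at $p$ itself, then $s''=0$. The scheme may then run for $(n-1)/2$ iterations, whatever the generator produces.

**Remark 3.** Nor can the mixed strategies be omitted. In the same example, change $S(p_0,p_0)$ to 1 for one $p_0$, and consider (1) over pure strategies only. Then $p_0$ is the only $\varepsilon$-optimal solution. The master problem need not return it until $\bar Y$ contains the other $n-2$ points of $P$.

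## 3. RECTANGULAR GAMES WITH BEST-RESPONSE ORACLES

Theorem 1 counts iterations and does not charge for solving (2). We now remove the master problem and count all the work.

Let $|P|=m$ and $|Y|=n$. One call to an oracle returns either a payoff $S(p,y)$ or a pure best response to a weighted list of the opponent's strategies. A call costs one unit. The lists are kept in memory, and we pay for every change made to them. Arithmetic operations and random numbers also have unit cost.

Put $\eta=\varepsilon/8$. In this section $J=2^I$ is the least power of two with $J\ge1/\eta$. We use Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$, with $\alpha=2$ and with uniform $\nu$. Let $k$ be the least power of two such that

$$k\ge n\sigma_k,\qquad k\ge\ln m. \tag{12}$$

Let $T$ be the least positive multiple of $J$ such that

$$T\ge(I+5)k\Lambda/\eta^2,\qquad\text{where }\Lambda=2\ln(8kT^2/\beta). \tag{13}$$

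*Initiation:* Form a *sample list* of $k$ slots holding $v_1,\dots,v_k$, each with weight 1. Form empty *queues* with $1,2,4,\dots,k$ slots. For a slot $c$, let $\lambda_c$ be the number of slots in its list or queue, and let $w_c$ be its weight if it is occupied.

*Round:* $t=1,\dots,T$.

(i) Let $q_t$ be the distribution which selects the point in an occupied slot $c$ with probability proportional to $w_c/\lambda_c$. Find a best response $p_t$ to $q_t$. Draw $u_t$ from $q_t$ and put $\theta_t=S(p_t,u_t)$.

(ii) Independently of $u_t$, select one slot uniformly in the sample list and in each queue. If a selected slot $c$ holds a point $y$, set

$$w_c:=\max\big\{1,\ w_c\big(1+\eta(\theta_t-S(p_t,y))\big)\big\}.$$

(iii) Find $y_t$ minimizing $\sum_{s\le t}S(p_s,y)$. If $y_t$ is absent from the longest queue, *admit* it: insert it with weight 1 into every queue, replacing the oldest entry of any queue that is full.

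The output consists of the empirical distributions $\bar p$ of $p_1,\dots,p_T$ and $\bar u$ of $u_1,\dots,u_T$.

Put

$$D_t(y)=\sum_{s\le t}\big(\theta_s-S(p_s,y)\big),\qquad D_t^*=\max_yD_t(y).$$

Thus $D_0^*=0$ and $D_t^*=D_t(y_t)$ for $t\ge1$.

**Lemma 4.** With probability at least $1-\beta$, whenever a slot $c$ keeps the same entry $y$ from step (i) of round $s+1$ through step (ii) of round $t$, we have

$$D_t(y)-D_s(y)\le2\eta(t-s)+\lambda_c\Lambda/\eta. \tag{14}$$

*Proof.* Let $g_{t,c}=\theta_t-S(p_t,y)$ if $c$ holds $y$ in step (ii) of round $t$, and let $g_{t,c}=0$ if $c$ is empty. By the definition of $q_t$, the sum $\sum_c(w_c/\lambda_c)g_{t,c}$ has conditional mean zero over $u_t$. Hence the multiplications in step (ii) preserve the expected total weight.

Taking the maximum with 1 adds at most $\eta$ per list or queue, and an admission adds at most 1 per queue. There are at most $2k$ lists and queues, so the expected total weight never exceeds $5kT$. Put $H=8kT^2/\beta$. By Markov's inequality, the probability that some weight ever exceeds $H$ is at most $5kT^2/H$.

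Fix $c$ and $s<t$, and write $\lambda=\lambda_c$. Let $\Pi$ be the product of the factors $1+\eta g_{i,c}$ over those rounds $s<i\le t$ in which $c$ is selected. For $|g|\le1$ we have

$$1-\frac1\lambda+\frac1{\lambda(1+\eta g)}\le\exp\Big(\frac{-\eta g+2\eta^2}\lambda\Big).$$

Conditioning successively on everything that precedes each selection, we see that

$$\Pi^{-1}\exp\Big(\frac1\lambda\sum_{s<i\le t}(\eta g_{i,c}-2\eta^2)\Big) \tag{15}$$

has expectation at most 1. There are at most $3kT^2$ triples $(c,s,t)$. So, with probability at least $1-\beta$, all weights and all quantities (15) are at most $H$.

If the entry of $c$ is not replaced, its weight starts at 1 or more and grows by a factor of at least $\Pi$. Therefore $\Pi\le H$. Taking logarithms in (15) gives (14). □

**Lemma 5.** If the events of Lemmas 2 and 4 occur, then $D_T^*\le7\eta T$.

*Proof.* Divide the rounds into $J$ stages of length $\tau=T/J\le\eta T$. Let $x_i$ be the empirical distribution of the $p_t$ in stage $i$, and let $E$ be the set given by Lemma 2. By (12), $|E|\le k$.

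Apply (14) to the slots of the sample list. The sum of $\theta_t$ over the stages of a block $B$ is then at most

$$\tau|B|\big(\mu(x_B)+2\eta\big)+k\Lambda/\eta.$$

Sum this over $B\in\mathcal B(j)$, use (7), and allow $\tau$ for an unfinished stage. We obtain

$$D_t(y)\le G:=2\tau+2\eta T+(I+1)k\Lambda/\eta\qquad\forall y\notin E,\quad\forall t. \tag{16}$$

Let $t_0$ be the last index in $\{0,\dots,T\}$ with $D^*_{t_0}\le G$. By (16), $y_t\in E$ for all $t>t_0$. Any $k+1$ consecutive admissions concern different points, because the longest queue holds the last $k$ admitted points. Consequently there are at most $k$ admissions after round $t_0$.

Let $t>t_0$, and let $e\le t$ be the latest round in which $y_t$ was admitted. If $e\le t_0$, the point $y_t$ has stayed in the longest queue since round $t_0$, and (14) gives

$$D_t^*\le D_{t_0}^*+2\eta(t-t_0)+k\Lambda/\eta. \tag{17}$$

If $e>t_0$, let $a$ be the number of admissions in rounds $e,\dots,t$, so that $1\le a\le k$. Some queue has length $\lambda\in[a,2a)$, and it keeps $y_t$ from its admission through round $t$. Since $D_e(y_t)\le D^*_{e-1}+1$, we get

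$$D_t^*\le D_{e-1}^*+1+2\eta(t-e)+2a\Lambda/\eta. \tag{18}$$

Start from $t=T$ and apply (18) repeatedly, until $t_0$ is reached or (17) applies. The intervals $[e,t]$ are disjoint, so the numbers $a$ add up to at most $k$. Hence

$$D_T^*\le G+2\eta T+k+3k\Lambda/\eta\le6\eta T+(I+5)k\Lambda/\eta\le7\eta T.\qquad\square$$

**Theorem 2.** Let $2\le n\le m\le2^n$. For an $m\times n$ game with payoffs in $[0,1]$, the procedure takes time $\tilde O(\sqrt{n\ln m}/\varepsilon^3)$, oracle calls included. With probability at least $1-3\beta$,

$$\max_pS(p,\bar u)-\min_yS(\bar p,y)\le\varepsilon,$$

where $S(p,\bar u)$ denotes the mean payoff against $\bar u$.

*Proof.* Fix $p\in P$. The differences $S(p,u_t)-\theta_t$ lie in $[-1,1]$, and their conditional means are nonpositive because $p_t$ is a best response to $q_t$. By Azuma's inequality, the estimate

$$\sum_{t\le T}S(p,u_t)\le\sum_{t\le T}\theta_t+\eta T\qquad\forall p\in P$$

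fails with probability at most $m\exp(-\eta^2T/2)$. By (12) and (13), this probability is at most $\beta$. Together with Lemma 5, the estimate bounds the gap by $8\eta=\varepsilon$.

Since $\ln m\le\sqrt{n\ln m}$, we have $k=\tilde O(\sqrt{n\ln m}/\varepsilon)$ and $T=\tilde O(k/\varepsilon^2)$. A round uses two best responses, $O(\ln 2k)$ payoffs and $O(\ln 2k)$ changes of the stored lists. Sampling from $q_t$ and testing membership in the longest queue are done with balanced trees, at logarithmic cost per operation. □

**Remark 4.** Theorem 4 of [8] shows that approximating the value of an $n\times n$ game within $1/4$, with success probability above $2/3$, takes time $\sqrt n$ up to logarithmic factors. Repeating a row extends this to $m\times n$ games. Theorem 2 is therefore optimal up to logarithms when $\varepsilon$ is a small constant and $\ln m$ is bounded by a power of $\ln n$.

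## 4. LOWER BOUNDS

We first specify the methods to be considered. A point of $Y$ is *known* if it is the starting cut $y_0$, which is given with the problem, or if it has been obtained in a previous step. A pure strategy is *seen* if it occurs in the support of a previous master solution. A *decomposition method* may perform the following operations in any order, adaptively and at random:

1. name any point of $Y$, for instance a generated one;
2. solve the subproblem at any mixture of seen strategies, obtaining a minimizing point;
3. solve the master problem for any set of known points which contains $y_0$;
4. evaluate $S$ at a seen strategy and a known point.

Operations 1 and 2 cost one *cut* each. Operations 3 and 4 and all other computations are free. The output must be a mixture of seen strategies. An instance includes the rule by which optimal solutions are selected in operations 2 and 3.

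The scheme of Section 2 is such a method, and so is the scheme of [7] with exact solutions. Both use two cuts per iteration.

We now describe a family of instances. Fix positive integers $K,L$ and a number $\gamma>0$. Let $U\subset\mathbb R^K$ be a finite set of vectors with zero coordinate sum such that

$$\operatorname{conv}U\supset\Big\{u\in[-\gamma,\gamma]^K:\sum_bu_b=0\Big\}. \tag{19}$$

The pure strategies are the pairs $(h,u)$ with *height* $h\in\{0,\dots,L\}$ and $u\in U$. For a *type* $b\in\{1,\dots,K\}$ and a *level* $l\in\{0,\dots,L\}$, define the column

$$c_{b,l}(h,u)=\begin{cases}u_b+\gamma,&h\ge l,\\ u_b-\gamma,&h<l.\end{cases}$$

The set $Y$ contains $L$ distinguished points, called *sites*, of each type. The sites of a type receive the levels $1,\dots,L$ by a bijection, and these bijections are the only hidden part of the instance. The column of a site of type $b$ and level $l$ is $c_{b,l}$. The column of $y_0$ is zero.

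The column of any other point is a convex combination, with fixed coefficients, of the zero column, one column $c_{b,0}$ and the column of at most one fixed site. We say that the point *touches* this site. A site touches itself. The payoffs will be normalized to $[0,1]$ later.

**Lemma 6.** Suppose that the precision is smaller than $\gamma$. The optimal solutions can be selected so that the following holds.

(a) If the bijections are independent and uniformly random, a method using at most $K\sqrt L/100$ cuts succeeds with probability at most $1/4$.

(b) If $K=1$, a deterministic method which succeeds for all bijections needs $L$ cuts for some bijection.

*Proof.* Since $0\in\operatorname{conv}U$, some mixture of strategies of height $L$ has nonnegative payoffs everywhere. The column of $y_0$ then gives $s^*=0$.

*The master problem.* For a finite set $Z\subset Y$, let $f(Z)$ be the least $h\ge0$ such that $Z$ touches sites of level greater than $h$ in at most $K/2$ types. This number cannot decrease when $Z$ grows.

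Given $\bar Y$, put $h=f(\bar Y)$ and let $Q$ be the corresponding set of at most $K/2$ types. Define $u_b=\gamma$ for $b\in Q$ and $u_b=-\gamma|Q|/(K-|Q|)$ otherwise. By (19), $u$ is the mean vector of some mixture of strategies of height $h$. This mixture has a nonnegative payoff on every column of level at most $h$, and on every column whose type belongs to $Q$. Its payoffs on $\bar Y$ are thus nonnegative. It is optimal because $y_0\in\bar Y$, and we return it.

*The subproblem.* Let $h<L$ be the greatest height in the support of a mixture $x$. For each $b$, the payoff $c_{b,l}(x)$ is nonincreasing in $l$ and constant for $l>h$. The mean of $c_{b,h+1}(x)$ over $b$ equals $-\gamma$. Hence the minimum over $Y$ is at most $-\gamma$, and it is attained at a site of level $h+1$. We return such a minimizing site of the least type.

In particular, a method can succeed only if it has seen a strategy of height $L$. This requires $f(Z)=L$, where $Z$ is the set of known points. We follow the method up to that moment, and we disclose to it the level of every touched site.

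(a) Put $L'=\lceil\sqrt L\,\rceil$. Call a type *lucky* if one of its sites of level greater than $L-L'$ is first touched by operation 1. Suppose that $f(Z)$ reaches $L$ with at most $K/4$ lucky types.

Fix $h$ with $L-L'\le h<L$, and consider the first moment at which $f(Z)>h$. Up to and including that step, all sites returned by the subproblem have level at most $h+1$. At that moment more than $K/2$ types have a touched site of level greater than $h$. More than $K/4$ of these types are not lucky, so the subproblem has returned more than $K/4$ sites of level exactly $h+1$. Summing over $h$ gives more than $KL'/4$ cuts.

Thus a method using at most $T=K\sqrt L/100$ cuts can succeed only with more than $K/4$ lucky types. Given the history, the unused levels of each type are assigned uniformly to its untouched sites. While at most $L/2$ sites of a type are touched, operation 1 therefore makes this type lucky with probability at most $2L'/L\le4/\sqrt L$. At most $2T/L$ types ever have more than $L/2$ touched sites.

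The expected number of lucky types is consequently at most $6T/\sqrt L=0.06K$. Markov's inequality proves (a).

(b) For $K=1$, the number $f(Z)$ is the greatest touched level, or zero if there is none. Construct the bijection during the run. Give every new site touched by operation 1 the least unused level. When the subproblem requires an unused level, give it to any untouched site. The used levels always form an initial interval, which grows by at most one per cut. □

To obtain sets satisfying (19), let $H$ be a Hadamard matrix whose order $K_0$ is a power of two. Every $u\in\mathbb R^{K_0}$ is a combination of the rows of $H$ with coefficient vector $Hu/K_0$, and

$$\|Hu/K_0\|_1\le\|u\|_2.$$

Hence the convex hull of the $2K_0$ signed rows of $H$ contains the cube $[-K_0^{-1/2},K_0^{-1/2}]^{K_0}$.

Take all concatenations of $d$ signed rows, subtract from each its coordinate mean, and multiply by a number $A>0$. We obtain a set $U\subset[-2A,2A]^{dK_0}$ with $|U|\le(2K_0)^d$. It satisfies (19) for $K=dK_0$ whenever

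$$\gamma\sqrt{K_0}\le A. \tag{20}$$

**Theorem 3.** Consider decomposition methods which find an $\varepsilon$-optimal solution on every instance of the class in question. Randomized methods must succeed with probability at least $2/3$.

(a) Let $m\ge n\ge16$ and $\varepsilon\le1/7$. For $m\times n$ games with payoffs in $[0,1]$, deterministic methods need $n-1$ cuts in the worst case. Randomized methods need at least

$$c\min\Big\{n,\ \frac1\varepsilon\sqrt{\frac{n\ln(2m/n)}{\ln(1/\varepsilon)}}\Big\}$$

cuts, where $c>0$ is an absolute constant.

(b) Let $r\ge2$ be fixed and let $\varepsilon$ be sufficiently small. Consider games with $Y=[0,1]^r$, at most $\varepsilon^{-r}$ pure strategies, and payoffs in $[0,1]$ which are 1-Lipschitz in $y$ in the maximum norm. In the worst case, deterministic methods need at least $c_r\varepsilon^{-r}$ cuts and randomized methods at least $c_r\varepsilon^{-r/2-r/(r+2)}$ cuts, where $c_r>0$.

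*Proof.* (a) Put $\gamma=7\varepsilon$ and $A=1$. Let $K_0$ be the greatest power of two not exceeding $\min\{\gamma^{-2},n/8\}$, and set

$$d=\min\Big\{\Big\lfloor\frac n{8K_0}\Big\rfloor,\ 1+\Big\lfloor\frac{\ln(m/n)}{\ln(2K_0)}\Big\rfloor\Big\},\qquad K=dK_0,\qquad L=\Big\lfloor\frac n{4K}\Big\rfloor\ge2.$$

Condition (20) holds. The game has $KL+1\le n$ columns, and its number of rows is at most

$$(L+1)(2K_0)^d\le3LK_0\,m/n\le m.$$

Complete it by zero columns and by repeated rows which the master problem never returns. The payoffs lie in $[-3,3]$. After normalization to $[0,1]$, precision $\varepsilon$ corresponds to the original precision $6\varepsilon<\gamma$.

If $K_0>n/16$, then $K>n/16$. Otherwise $K_0>\gamma^{-2}/2$, while always $\ln(2K_0)\le2\ln(1/\varepsilon)$. In both cases

$$K\ge c'\min\big\{n,\ \varepsilon^{-2}\ln(2m/n)/\ln(1/\varepsilon)\big\}$$

for an absolute constant $c'>0$. Since $K\sqrt L\ge\sqrt{Kn/8}$, the randomized bound follows from Lemma 6(a). For the deterministic bound, apply Lemma 6(b) with $K=1$, $U=\{0\}$ and $L=n-1$.

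(b) Put $\gamma=2\varepsilon$. Let $\kappa$ be the greatest power of two with $24\gamma\kappa^{1+r/2}\le1$. Take $d=1$, $K=K_0=\kappa^r$ and $A=1/(24\kappa)$, so that (20) holds.

Divide $Y$ into $K$ cells of side $1/\kappa$, one for each type. In the central cube of side $1/(2\kappa)$ of each cell, place

$$L=\lfloor1/(16\kappa\gamma)\rfloor^r\ge(32\kappa\gamma)^{-r}$$

small cubes of side $8\gamma$ with disjoint interiors. Their centres are the sites. Let $y_0$ be a corner of $Y$.

For $y$ in cell $b$, let $\psi(y)$ be the smaller of 1 and $4\kappa$ times the distance from $y$ to the boundary of the cell. Outside the small cubes put $S(\cdot,y)=\psi(y)c_{b,0}$. On a small cube we have $\psi=1$. If its centre $y'$ has level $l$, put

$$S(\cdot,y)=(1-\varphi(y))\,c_{b,0}+\varphi(y)\,c_{b,l},\qquad\varphi(y)=1-\frac{\|y-y'\|_\infty}{4\gamma}.$$

These columns have the form required in Lemma 6. Each $S(p,\cdot)$ is continuous. Since $\gamma\le A$, its Lipschitz constant is at most $4\kappa(2A+\gamma)+1/2\le1$, and its absolute value is at most $1/8$. Adding $1/2$ normalizes the payoffs. The number of pure strategies is at most $2K(L+1)\le4(16\gamma)^{-r}\le\varepsilon^{-r}$.

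Finally, $\kappa$ has order $\varepsilon^{-2/(r+2)}$, so that

$$K\sqrt L\ge\kappa^{r/2}(32\gamma)^{-r/2}\ge c_r'\,\varepsilon^{-r/2-r/(r+2)}.$$

Lemma 6(a) gives the randomized bound. The same construction with $\kappa=1$ and $U=\{0\}$, together with Lemma 6(b), gives the deterministic bound. □

**Remark 5.** Naming all points of a finite set $Y$, or an $\varepsilon$-net of $[0,1]^r$, attains the deterministic bounds up to constants. Hence, under the hypotheses of Theorem 3, the optimal numbers of cuts are as follows. The randomized entries follow from Theorems 1 and 3. They are exact up to powers of $\ln(n/\varepsilon)$ in the first row and of $\ln(1/\varepsilon)$ in the second.

| Class of games | Deterministic methods | Randomized methods |
|---|---|---|
| $m\times n$, $m\ge n$ | $n$ | $\min\{n,\sqrt{n\ln m}/\varepsilon\}$ |
| Lipschitz on $[0,1]^r$, $r\ge2$, $m\le\varepsilon^{-r}$ | $\varepsilon^{-r}$ | $\varepsilon^{-r/2-r/(r+2)}$ |

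**Remark 6.** Theorem 3 does not cover methods which delete the starting cut or call for best responses to weighted combinations of cuts, as the procedure of Section 3 does. The optimal power of $\varepsilon$ in the model of Section 3 is not determined here. For square games, the power $\varepsilon^{-2}$ of [8] is better than that of Theorem 2.
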